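# The Cost of Time in Diachronic Embeddings: Linear for Facts, Quadratic for Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal knowledge graphs record which facts hold at which times. DE-SimplE models them by making each entity feature a sinusoid in time. The proof that it is fully expressive repeats a static construction at every timestamp and spends a further factor on sinusoids that isolate that timestamp. We determine the optimal order of this overhead. Suppose each of $T$ consecutive timestamps has its own SimplE model of dimension $k$. We show that DE-SimplE of dimension $9kT/2$ reproduces all of their classifications and strict rankings. For classification this order is optimal when there are at least $\max(T,4k^2)$ entities. If the scores or softmax probabilities must be approximated to arbitrary accuracy, the worst-case dimension is instead $\Theta(kT^2)$, provided there are more than $k^2T^5$ entities. The lower bound allows entity-specific frequencies and unbounded weights. With a sigmoid, tanh, leaky ReLU or squared exponential activation, dimension $3kT$ suffices for the same task.

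## 1 Introduction

A knowledge graph (KG) is a collection of facts such as (Ada, WorksFor, Acme). An embedding model assigns vectors to entities and relations and combines them into a score for each candidate fact. In a temporal KG the facts carry timestamps, and the score must depend on time as well.

Goel et al. [1] obtain this dependence through *diachronic embeddings*, in which an entity feature at time $t$ has the form $a\sin(wt+b)$. They prove that DE-SimplE, the combination of these features with SimplE [2], can classify any temporal KG. Their proof takes a static construction with one coordinate per entity–relation pair and copies it for each of the $T$ timestamps. Each copy is multiplied by a sum of $L$ sinusoids that vanishes at the other timestamps. The same recipe turns any $T$ static models of dimension $k$ into one diachronic model of dimension $kTL$. On consecutive timestamps, however, isolating one timestamp takes $L$ of order $T$.

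In this paper, we ask whether the factor $L$ is necessary. The question matters when $k$ is far below the number of entities, which is how embeddings are used. The answer depends on what has to be preserved.

To preserve classifications and rankings, a constant $L$ suffices. Our construction lets the timestamps interfere, and scales them so that the interference at time $t$ is negligible next to the intended score.

To preserve scores to arbitrary accuracy when there are many entities, $L$ must be of order $T$ in the worst case, whatever construction is used. This exceeds the bound from counting parameters by a factor of $T$. None of the other four activations tested in [1] pays this factor. Table 1 summarizes the results.

**Table 1:** Dimension needed to simulate $T$ SimplE models of dimension $k$ on $n$ entities, at consecutive timestamps.

| Preserved | Activation | Always sufficient | Necessary in the worst case |
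|---|---|---|---|
| Classification | Sine | $9kT/2$ | $kT/300$, if $n\ge\max(T,4k^2)$ |
| Scores, to arbitrary accuracy | Sine | $kT(\lfloor T/2\rfloor+1)$ | $kT^2/256$, if $n>k^2T^5$ |
| Scores, to arbitrary accuracy | Sigmoid, tanh, leaky ReLU, squared exponential | $3kT$ | not studied |

## 2 Background and Notation

**Notation:** We write $\langle x,y\rangle=\sum_i x_iy_i$ and $\langle x,y,z\rangle=\sum_i x_iy_iz_i$. A *sinusoid* is a function $t\mapsto a\sin(wt+b)$ with $a,w,b\in\mathbb R$. Constants are sinusoids.

**Temporal Knowledge Graphs:** Let $\mathcal V$ be a set of $n$ entities and $\mathcal R$ a finite non-empty set of relations. Throughout, the timestamps are $\mathcal T=\{0,\dots,T-1\}$ with $T\ge2$. A *world* is a set of true tuples $(u,r,v,t)$. A score function $\phi$ *classifies* a world if it is positive on the true tuples and negative on all others. Its softmax probabilities are
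$$P_\phi(v\mid u,r,t)=\frac{\exp\phi(u,r,v,t)}{\sum_{v'\in\mathcal V}\exp\phi(u,r,v',t)}.$$

## 3 Existing Approaches

**SimplE (static) [2]:** A model of dimension $k$ consists of three tables of vectors in $\mathbb R^k$: a head table $H=(h_v)$, a relation table $Z=(z_r,z'_r)$, and a tail table $G=(g_v)$. Its scores are
$$\Phi(H,Z,G)(u,r,v)=\tfrac12\big(\langle h_u,z_r,g_v\rangle+\langle h_v,z'_r,g_u\rangle\big).$$
The map $\Phi$ is trilinear in the tables. Concatenating the coordinates of two models adds their scores.

**DE-SimplE (temporal) [1]:** A model of dimension $d$ has a static relation table. Every entry of $H$ and $G$ is a function $a\,\sigma(wt+b)$ with its own parameters, so static entries are the case $w=0$. The activation $\sigma$ is sine unless we say otherwise. We treat time as one number, as the expressivity theorem of [1] does. We do not analyze the sum of year, month and day features used in its experiments.

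**Known dimension bounds:** DE-SimplE is proved fully expressive in [1] with dimension $O(n|\mathcal R|TL)$, for a sufficiently large $L$. The box model BoxTE [3] is fully expressive with dimension $\min(n|\mathcal R|T,\,n^2|\mathcal R|)$. Neither bound improves when the individual timestamps have low-dimensional models.

## 4 Simulating Snapshot Models

We compare DE-SimplE with the most flexible way of making SimplE depend on time.

**Definition 1.** A *snapshot model* of dimension $k\ge1$ is a list of SimplE models $(H^t,Z^t,G^t)_{t\in\mathcal T}$ of dimension $k$. Its score is $S(u,r,v,t)=\Phi(H^t,Z^t,G^t)(u,r,v)$.

Every diachronic version of SimplE is a snapshot model, whatever functions of time it uses for entities and relations. All proofs are in Appendix A.

### 4.1 Expressivity for Facts

**Theorem 1 (Facts).**

*(a) For every snapshot model $S$ of dimension $k$ and every $\eta>0$, there are a DE-SimplE model $\phi$ of dimension at most $9kT/2$ and numbers $c_t>0$ such that, for all tuples,*
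$$\big|\phi(u,r,v,t)/c_t-S(u,r,v,t)\big|\le\eta .$$

*(b) If $n\ge\max(T,4k^2)$, some world is classified by a snapshot model of dimension $k$ but by no DE-SimplE model of dimension less than $kT/300$.*

For small $\eta$, part (a) preserves the sign of every non-zero score and every strict comparison between tuples with the same timestamp. In the absence of ties, the two models therefore have identical mean reciprocal rank and hit rates on entity prediction. This holds although the snapshots may use unrelated relation tables and $\phi$ has only one.

Part (a) also gives a bound for each individual world. Let $k$ be the least dimension in which SimplE classifies each of its time slices. Then its least DE-SimplE dimension lies between $k$ and $9kT/2$.

The construction uses $O(T)$ frequencies to compute a convolution of the three sequences of tables. At time $t$, this convolution mixes the snapshots $s_1,s_2,s_3$ with $s_1+s_2+s_3=3t$. After snapshot $s$ is scaled by $\varepsilon^{s^2}$, strict convexity makes the triple $(t,t,t)$ dominate.

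### 4.2 Expressivity for Scores

The factors $c_t$ act as a separate temperature at each timestamp. They leave rankings intact but change the probabilities. The next theorem shows that the probabilities cannot be preserved at comparable cost.

**Theorem 2 (Scores).**

*(a) The scores of every snapshot model of dimension $k$ are reproduced exactly by a DE-SimplE model of dimension $kT(\lfloor T/2\rfloor+1)$.*

*(b) If $n>k^2T^5$, there are a snapshot model $S$ of dimension $k$, with the same relation table at all times, and a number $\delta>0$ with the following property. Every DE-SimplE model $\phi$ of dimension $d<kT^2/256$ satisfies*
$$\max|\phi-S|\ge\delta\qquad\text{and}\qquad\max|P_\phi-P_S|\ge\delta .$$

Part (a) is the recipe of [1] with an explicit $L$. Part (b) shows that no other recipe improves its order. The target in (b) meets the modeling assumption behind diachronic embeddings: only the entities change over time. Our proof does not give an explicit value of $\delta$.

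If all entities used the same frequencies, (b) would follow from the rank of a block Hankel matrix. The difficulty is that each entity chooses its own frequencies, and that these may depend discontinuously on its target trajectory. We show that accurate approximation on sufficiently many entities forces an approximation scheme on a set of trajectories of positive volume. We can then differentiate at one pair of trajectories. This fixes the frequencies and restores the rank bound.

## 5 Model Variants

**Activation Function:** Goel et al. suggest that sine and squared exponential features are richer than monotone ones. For approximating general entity trajectories, sine is the least efficient of the activations they test.

**Proposition 1.** *Let $\sigma$ be sigmoid, tanh, ReLU, leaky ReLU (with slope different from 1), or $e^{-x^2}$. Then DE-SimplE with activation $\sigma$ and dimension $3kT$ approximates the scores of every snapshot model of dimension $k$ to arbitrary accuracy.*

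**Range of the Scores:** In our proof of Theorem 1(a), the logarithm of $\max_t c_t/\min_t c_t$ grows at least quadratically in $T$. A slightly larger dimension reduces this greatly. Let $\Gamma$ be the largest absolute entry of $\Phi(H^{s_1},Z^{s_2},G^{s_3})$ over all $s_1,s_2,s_3\in\mathcal T$.

**Proposition 2.** *For every integer $q\ge1$, with $B=\lceil T^{1/q}\rceil$, the conclusion of Theorem 1(a) holds in dimension at most $3^q\cdot9kT/2$ with*
$$\max_t c_t/\min_t c_t\le\max(1,T^2\Gamma/\eta)^{3qB^2/2}.$$

Taking $q=\lceil\sqrt{\ln T}\rceil$ gives dimension $kT^{1+o(1)}$ and a ratio whose logarithm is at most $T^{o(1)}\log(2+\Gamma/\eta)$.

**Shared Frequencies:** Say that frequencies are *shared* if, in each column of $H$ and of $G$, all entities use the same $w$. The models in Theorem 1(a) and Proposition 2 have this property. For such models, a bounded score range already forces quadratic dimension for classification.

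**Proposition 3.** *If $n\ge2T$, there is a world, classified by a snapshot model of dimension 1, with the following property. Every DE-SimplE model with shared frequencies that classifies it, with $1\le|\phi|\le\Lambda$ on all tuples, has dimension at least $T^2/(32\Lambda^2)$.*

**Diachronic Relations:** Making the relation entries sinusoids too does not remove the quadratic cost. A product of two sinusoids is a sum of two sinusoids, so the proof of Theorem 2(b) applies with $512$ in place of $256$.

## 6 Related Work

**Expressivity of KG Embeddings:** The closest results are the sufficient dimensions of [1, 3]. For static models with a linear output layer, Badreddine et al. [4] distinguish the reconstruction of signs, rankings and distributions, and prove lower bounds through sign rank and rank. Applied to one snapshot, such bounds are $O(k)$. The gap between our two theorems has a different source, since both start from snapshots of the same dimension. We know of no earlier bounds that determine the cost of simulating these snapshots with diachronic embeddings.

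**Tensor Degeneration:** Isolating the diagonal of a convolution by quadratic weights is a technique from fast matrix multiplication [5]. The digit argument in Proposition 2 adapts Behrend's construction [6]. These ideas apply here because the output of the convolution is indexed by time, so its Fourier factors are admissible diachronic features.

**Rank and Counting Arguments:** Block Hankel rank is the classical obstruction in linear system realization [7]. It is also used for tensor decompositions with sinusoidal factors [8], where each component has one fixed frequency. Using a Hessian to prove a quadratic lower bound is in the spirit of Mignon and Ressayre [9]. We also use double sampling [10], maximum-volume bases [11], and the counting of sign patterns [12, 13] in the manner of [14].

## 7 Conclusion

On consecutive timestamps and with sufficiently many entities, the worst-case overhead of DE-SimplE over its snapshots is $\Theta(T)$ for classification and $\Theta(T^2)$ for arbitrarily accurate scores. The extra Fourier factor in the expressivity construction can thus be removed for the first task but not for the second. Two questions remain. We have not determined how many entities the quadratic bound really needs. We also do not know whether a nearly quadratic bound holds at constant accuracy with entity-specific frequencies; Proposition 3 covers only shared ones.

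## Appendix A: Proof of Theorems and Propositions

We use the following standard results. A *semialgebraic family* of sets or functions is one that is semialgebraic jointly in its parameter and its argument.

- **(F1)** [12, 13] Any $s$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(4e\Delta s)^p$ sign vectors in $\{-,+\}^s$. For fixed $p$ and $\Delta$, they realize $O(s^p)$ sign vectors in $\{-,0,+\}^s$.
- **(F2)** [15] First-order formulas over the real field define semialgebraic sets, and such sets have boundaries of measure zero. A semialgebraic function is $C^2$ on an open subset of its domain whose complement in the domain has measure zero.
- **(F3)** [15] A semialgebraic family of non-empty sets has a semialgebraic choice function.
- **(F4)** [15] For a semialgebraic family of functions on $[0,1]$, there is a constant $C$ such that each member is continuous and monotone on each piece of a partition into at most $C$ points and intervals.

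### A.1 Facts

**Lemma 1.** *For any SimplE models $(H^s,Z^s,G^s)_{s\in\mathcal T}$ of dimension $k$, there is a DE-SimplE model with shared frequencies and dimension at most $9kT/2$ whose scores at each time $t\in\mathcal T$ are*
$$\sum_{s_1+s_2+s_3=3t}\Phi(H^{s_1},Z^{s_2},G^{s_3}).\tag{1}$$

*Proof.* Let $N$ be the odd number in $\{3T-2,3T-1\}$, and let $\xi_j=e^{2\pi ij/N}$. Put $\hat H_j=\sum_s\xi_j^sH^s$, and define $\hat Z_j$ and $\hat G_j$ likewise. Extend $\Phi$ trilinearly to complex tables. Since $|s_1+s_2+s_3-3t|<N$, the sum (1) equals
$$\frac1N\sum_{j=0}^{N-1}\Phi(\xi_j^{-3t}\hat H_j,\hat Z_j,\hat G_j)=\sum_{j=0}^{(N-1)/2}\nu_j\operatorname{Re}\Phi(\xi_j^{-3t}\hat H_j,\hat Z_j,\hat G_j).$$
Here $\nu_0=1/N$ and $\nu_j=2/N$ for $j>0$, because the terms $j$ and $N-j$ are conjugate.

For $\omega=e^{2\pi i/3}$ and complex $a,b,c$,
$$\operatorname{Re}(abc)=\frac43\sum_{l=0}^2\operatorname{Re}(\omega^la)\operatorname{Re}(\omega^lb)\operatorname{Re}(\omega^lc).$$
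Indeed, after expanding the real parts, summation over $l$ cancels every term except $abc$ and its conjugate. Hence (1) is the sum, over $j$ and $l$, of the scores of the real models
$$\Big(\tfrac43\nu_j\operatorname{Re}(\omega^l\xi_j^{-3t}\hat H_j),\ \operatorname{Re}(\omega^l\hat Z_j),\ \operatorname{Re}(\omega^l\hat G_j)\Big).$$
The head entries are sinusoids of frequency $6\pi j/N$, and all other entries are static. Concatenating these models gives dimension $3k(N+1)/2\le9kT/2$. ∎

**Proof of Theorem 1(a).** Let $0<\varepsilon\le1$. Multiply each of the three tables of snapshot $s$ by $\varepsilon^{s^2}$ and apply Lemma 1. If $s_1+s_2+s_3=3t$, then
$$\sum_i s_i^2=3t^2+\sum_i(s_i-t)^2.$$
The last sum is zero for $(t,t,t)$ and at least 2 for every other triple. There are at most $T^2$ triples. With $c_t=\varepsilon^{3t^2}$ we therefore have $|\phi/c_t-S|\le T^2\Gamma\varepsilon^2$, which is at most $\eta$ for small $\varepsilon$. ∎

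**Proof of Theorem 1(b).** Fix a relation $r$. Choose $n_1=\lfloor n/2\rfloor$ entities as heads. From the rest, choose $k$ disjoint groups of $n_2=\lfloor n/(2k)\rfloor$ tails.

In each snapshot, let $z_r=\mathbf 1$ and $z'_r=-\mathbf 1$. Give each head $u$ the vector $g_u=\mathbf 1$ and a vector $h_u\in\{\frac12,\frac32,\dots,n_2+\frac12\}^k$. Give the $j$th tail $v$ of group $i$ the vectors $g_v=e_i$ and $h_v=je_i$. The score of $(u,r,v)$ is then $(h_u[i]-j)/2$. Different choices of the $h_u$ give different signs, so the $T$ snapshots realize $(n_2+1)^{n_1kT}$ sign patterns on these tuples.

A small generic perturbation makes all remaining scores non-zero. Each pattern thus extends to a world classified by a snapshot model. Since $n_2+1>n/(2k)\ge\sqrt n$ and $n_1\ge n/3$, there are at least $n^{nkT/6}$ patterns.

On integers, a sinusoid can be written as $\alpha\,\mathsf T_t(\xi)+\beta\,\mathsf U_{t-1}(\xi)$. Here $\xi=\cos w$, the functions $\mathsf T$ and $\mathsf U$ are Chebyshev polynomials, and $\mathsf U_{-1}=0$. The DE-SimplE scores for $r$ are therefore at most $n^2T\le n^3$ polynomials, of degree at most $2T+1\le3n$, in $6nd+2d\le7nd$ variables. By (F1) and $n\ge4$, they realize at most $(12en^4)^{7nd}\le n^{49nd}$ patterns. Realizing all the patterns above requires $d\ge kT/294$. ∎

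### A.2 Scores

**Proof of Theorem 2(a).** For $s,t\in\mathcal T$,
$$\mathbb 1[t=s]=\frac1T\sum_{j=0}^{T-1}\cos\frac{2\pi j(t-s)}T.$$
Pairing $j$ with $T-j$ leaves $\lfloor T/2\rfloor+1$ sinusoids. For each $s$ and each of these sinusoids $\psi$, use the block $(\psi(t)H^s,Z^s,G^s)$, and concatenate the blocks. ∎

The lower bound needs three lemmas. Put $m=\lceil T/2\rceil$. For matrices $M_0,\dots,M_{T-1}$ of equal size, let $\mathcal H(M)$ be the block matrix whose $(s,s')$ block is $M_{s+s'}$, for $0\le s,s'<m$. Say that a vector-valued function on $\mathbb Z$ has *order at most* $\rho$ if all its coordinates lie in one shift-invariant function space of dimension at most $\rho$.

**Lemma 2.** *If $f$ and $f'$ have order at most $\rho$, and $M_t=f(t)f'(t)^{\mathsf T}$, then $\operatorname{rank}\mathcal H(M)\le\rho^2$.*

*Proof.* Let $(\psi_\alpha)$ and $(\psi'_\beta)$ be bases of the two spaces. Shift invariance gives expansions
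$$f_x(s+s')=\sum_\alpha A_\alpha(s,x)\psi_\alpha(s'),\qquad f'_y(s+s')=\sum_\beta\psi'_\beta(s)A'_\beta(s',y).$$
The entry in row $(s,x)$ and column $(s',y)$ is their product,
$$\sum_{\alpha,\beta}\big[A_\alpha(s,x)\psi'_\beta(s)\big]\big[\psi_\alpha(s')A'_\beta(s',y)\big].$$
This is a sum of at most $\rho^2$ matrices of rank at most one. ∎

**Lemma 3.** *Let $e_1,e_2,\dots$ be members of one semialgebraic family of functions on a unit cube, with $\sup|e_i|\to0$. Then their first and second partial derivatives tend to zero in measure.*

*Proof.* The derivatives exist almost everywhere by (F2). Apply (F4) to the restrictions to lines parallel to the $j$th axis, and integrate over these lines. This gives
$$\int|\partial_je_i|\le2C\sup|e_i|,$$
which proves the claim for first derivatives in any semialgebraic family.

Let $\gamma_i=(\sup|e_i|)^{1/2}$. Define $\tilde e_i$ to equal $\partial_je_i$ where this derivative exists and has absolute value at most $\gamma_i$, and to equal zero elsewhere. With the threshold as an extra parameter, the $\tilde e_i$ lie in one semialgebraic family. They tend uniformly to zero, so their first derivatives tend to zero in measure.

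By Markov's inequality, $\tilde e_i=\partial_je_i$ outside a semialgebraic set of measure at most $2C\gamma_i$. This set has a boundary of measure zero, so the derivatives of the two functions agree almost everywhere outside it. ∎

A *$D$-term model* is a function
$$F(u,v,t)=\sum_{j=1}^Da_{uj}(t)\,b_{vj}(t),$$
where all $a_{uj}$ and $b_{vj}$ are sinusoids with unrestricted parameters. Let $Q=[0,1]^{kT}$. We view $x\in Q$ as a trajectory $(x(0),\dots,x(T-1))$ in $\mathbb R^k$.

**Lemma 4.** *Let $D<kT^2/64$ and $n_0\ge k^2T^5$. There are $x_1,\dots,x_{n_0}\in Q$ such that the array $\big(\langle x_u(t),x_v(t)\rangle\big)_{u,v,t}$ is not a limit of $D$-term models.*

*Proof.* On integers, the sinusoids are exactly the functions $\operatorname{Re}(c\zeta^t)$ with $c\in\mathbb C$ and $|\zeta|=1$. Let $\Theta$ be the semialgebraic set of $D$-tuples of such pairs $(c,\zeta)$. For $\theta\in\Theta$, let $a_\theta(t)\in\mathbb R^D$ be the vector of the corresponding sinusoids.

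Put $\ell=D+k$. For a list $U=(U_t)_{t\in\mathcal T}$ of real $\ell\times\ell$ matrices, define
$$X_U=\Big\{x\in Q:\ \exists\theta\in\Theta\ \ \forall t\in\mathcal T,\ \ \big(a_\theta(t),x(t)\big)\in U_t[-1,1]^\ell\Big\}.$$
We call such a $\theta$ a *witness* for $x$. The sets $X_U$ form a semialgebraic family with $p=T\ell^2$ real parameters. Since $\ell<kT^2$, we have $p<n_0$.

By (F2), membership in $X_U$ is determined by the signs of a fixed finite list of polynomials in $(U,x)$. By (F1), the family therefore cuts out $O(s^p)$ distinct subsets of any $s$ points. The implied constant depends only on $k$, $T$ and $D$.

*Step 1: choosing the trajectories.* We claim that there are $\mu>0$ and $x_1,\dots,x_{n_0}\in Q$ such that every $X_U$ containing all these points has volume greater than $\mu$.

Suppose not. Then, for every positive integer $N$, every $n_0$-tuple lies in some $X_U$ of volume at most $1/N$. Draw $n_0+N$ independent uniform points of $Q$. Let $\mathcal E$ be the event that some $X_U$ contains the first $n_0$ points and at most one of the others. This event is semialgebraic, hence measurable.

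Condition on the first $n_0$ points, and fix a set $X_U$ of volume at most $1/N$ that contains them. The expected number of other points in it is at most 1. Markov's inequality gives $\Pr(\mathcal E)\ge1/2$.

Now condition instead on the unordered set of all points. The first $n_0$ form a uniformly random subset of that size. Each subset of at most $n_0+1$ points cut out by the family contains at most $n_0+1$ subsets of size $n_0$. Hence
$$\Pr(\mathcal E)\le\frac{(n_0+1)\,O\big((n_0+N)^p\big)}{\binom{n_0+N}{n_0}}.$$
This tends to zero as $N\to\infty$, because $p<n_0$. The contradiction proves the claim. Fix $\mu$ and these trajectories.

*Step 2: extending an approximation to sets of positive volume.* Suppose, contrary to the lemma, that for every $\varepsilon>0$ some $D$-term model approximates the array with error at most $\varepsilon$. Write $a_u(t),b_v(t)\in\mathbb R^D$ for its feature vectors, and put
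$$\alpha_u(t)=(a_u(t),x_u(t)),\qquad\beta_v(t)=(b_v(t),x_v(t)),\qquad J=\operatorname{diag}(I_D,-I_k).$$
Then $|\alpha_u(t)^{\mathsf T}J\beta_v(t)|\le\varepsilon$ for all $u,v,t$.

For each $t$, choose among the $\alpha_u(t)$ a basis of their span whose parallelepiped has maximum volume. By Cramer's rule, each $\alpha_u(t)$ is a combination of this basis with coefficients in $[-1,1]$. Let $U_t$ have this basis as its columns, padded with zero columns. Construct $U'_t$ from the $\beta_v(t)$ in the same way.

Both $X_U$ and $X_{U'}$ contain all of $x_1,\dots,x_{n_0}$, so both have volume greater than $\mu$. Moreover, every entry of $U_t^{\mathsf T}JU'_t$ has absolute value at most $\varepsilon$.

By (F3), we can select a witness $\theta_U(x)$ for each $x\in X_U$, semialgebraically in $(U,x)$ and independently of $\varepsilon$. For $(x,y)\in X_U\times X_{U'}$, define
$$e_t(x,y)=\big\langle a_{\theta_U(x)}(t),a_{\theta_{U'}(y)}(t)\big\rangle-\langle x(t),y(t)\rangle .$$
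Set $e_t=0$ elsewhere on $Q\times Q$. By the definition of a witness, $e_t(x,y)=\lambda^{\mathsf T}U_t^{\mathsf T}JU'_t\lambda'$ for some $\lambda,\lambda'\in[-1,1]^\ell$. Thus $|e_t|\le\ell^2\varepsilon$. The functions $e_t$ belong to one semialgebraic family, with parameter $(U,U')$.

*Step 3: differentiating.* Fix $\gamma>0$. By Lemma 3, for a small enough $\varepsilon$, all second derivatives of all $e_t$ have absolute value at most $\gamma$ outside a set of measure less than $\mu^2$. By (F2), we can choose such a point $(x,y)$ in the interior of $X_U\times X_{U'}$, with $\theta_U$ of class $C^2$ near $x$ and $\theta_{U'}$ of class $C^2$ near $y$.

Let $f_j(t)\in\mathbb R^{kT}$ be the gradient at $x$ of the $j$th coordinate of $a_{\theta_U(x)}(t)$. Define $f'_j(t)$ in the same way at $y$, using $U'$. The matrix of mixed derivatives of $e_t$ at $(x,y)$ is $M_t-E_t$, where
$$M_t=\sum_{j=1}^Df_j(t)f'_j(t)^{\mathsf T}$$
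and $E_t$ is the coordinate projection onto the $k$ entries of $x(t)$. Hence $\mathcal H(M)$ and $\mathcal H(E)$ differ by at most $\gamma$ in every entry.

Near $x$, write the $j$th sinusoid as $\operatorname{Re}(ce^{iwt})$, where $c$ and $w$ are $C^2$ functions of the trajectory. Then
$$f_j(t)=\operatorname{Re}\big((\nabla c+itc\nabla w)e^{iwt}\big).$$
All its coordinates lie in the shift-invariant span of $\cos wt$, $\sin wt$, $t\cos wt$ and $t\sin wt$, where $w$ is now the single number $w(x)$. So $f_j$ has order at most 4, and the same holds for $f'_j$. Lemma 2 gives $\operatorname{rank}\mathcal H(M)\le16D$.

Since $\gamma$ was arbitrary and matrices of rank at most $16D$ form a closed set, $\operatorname{rank}\mathcal H(E)\le16D$.

*Step 4: computing the rank.* Index the rows of $\mathcal H(E)$ by $(s,\tau,i)$ and its columns by $(s',\tau',i')$, where $0\le s,s'<m$, $\ \tau,\tau'\in\mathcal T$ and $1\le i,i'\le k$. An entry is 1 if $\tau=\tau'=s+s'$ and $i=i'$, and is 0 otherwise. There are $km^2$ ones, no two in the same row or column. Thus
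$$16D\ge\operatorname{rank}\mathcal H(E)=km^2\ge kT^2/4,$$
contradicting $D<kT^2/64$. ∎

**Proof of Theorem 2(b).** Apply Lemma 4 with $n_0=n-1$ and with $D$ the largest integer below $kT^2/64$. Give the remaining entity $v_0$ the zero trajectory. Set $h_u^t=g_u^t=x_u(t)$ and $z_r^t=z'^{\,t}_r=\mathbf 1$, so that
$$S(u,r,v,t)=\langle x_u(t),x_v(t)\rangle .$$

For a fixed relation $r$, a DE-SimplE score of dimension $d$ is a $2d$-term model: absorb the relation entries into the sinusoids of $u$. Hence $\phi(u,r,v,t)-\phi(u,r,v_0,t)$ is a $4d$-term model. If $d<kT^2/256$, then $4d\le D$.

Suppose a sequence of such models had $P_\phi\to P_S$. All values of $P_S$ are positive, so
$$\phi(u,r,v,t)-\phi(u,r,v_0,t)=\ln\frac{P_\phi(v\mid u,r,t)}{P_\phi(v_0\mid u,r,t)}\longrightarrow\langle x_u(t),x_v(t)\rangle .$$
This contradicts Lemma 4. Convergence of scores implies convergence of probabilities, so $\phi\to S$ is impossible too. Both errors are therefore bounded away from zero. ∎

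### A.3 Model Variants

**Proof of Proposition 1.** On $\mathcal T$, the function $\mathbb 1[t=s]$ is a limit of linear combinations of at most three functions $\sigma(wt+b)$:

- For sigmoid and tanh, take a suitable multiple of $\sigma(\lambda(t-s+\frac12))-\sigma(\lambda(t-s-\frac12))$ and let $\lambda\to\infty$.
- For the squared exponential, take $\sigma(\lambda(t-s))$ and let $\lambda\to\infty$.
- For leaky ReLU with slope $\alpha\ne1$, including ReLU, take $\big(\sigma(t-s+1)-2\sigma(t-s)+\sigma(t-s-1)\big)/(1-\alpha)$.

Use these functions in place of the sinusoids in the proof of Theorem 2(a). ∎

**Proof of Proposition 2.** Let $[s]\in\{0,\dots,B-1\}^q$ be the vector of base-$B$ digits of $s$. Partition $\mathcal T$ into at most $3^q$ classes according to $[s]\bmod3$. For each class, apply Lemma 1 after multiplying the three tables of snapshot $s$ by $\varepsilon^{\|[s]\|^2}$ if $s$ is in the class, and by zero otherwise. Concatenate the resulting models.

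A triple contributes at time $t$ only if $s_1+s_2+s_3=3t$ and all three indices lie in one class. In that case $([s_1]+[s_2]+[s_3])/3$ is an integer vector with entries in $\{0,\dots,B-1\}$. It represents $t$, so it equals $[t]$. Therefore
$$\sum_i\|[s_i]\|^2=3\|[t]\|^2+\sum_i\|[s_i]-[t]\|^2 .$$
The triple $(t,t,t)$ contributes exactly once. For every other contributing triple, the last sum is at least 2.

With $c_t=\varepsilon^{3\|[t]\|^2}$, the error is again at most $T^2\Gamma\varepsilon^2$. Choose $\varepsilon^{-2}=\max(1,T^2\Gamma/\eta)$ and note that $\varepsilon^{3qB^2}\le c_t\le1$. ∎

**Proof of Proposition 3.** Take a Hadamard matrix whose order $N$ is a power of two with $T\le N<2T$. For $N$ of the entities, let $x_u(t)\in\{\pm1\}$ be its entry in row $u$ and column $t$. For the other entities, let $x_u(t)=1$. Declare $(u,r,v,t)$ true exactly when $x_u(t)x_v(t)=1$. A snapshot model of dimension 1 classifies this world.

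Let $\phi$ be as in the statement, and fix $r$. Averaging over the first $N$ entities, define
$$M_t[\tau,\tau']=\mathbb E_{u,v}\big[x_u(\tau)\,\phi(u,r,v,t)\,x_v(\tau')\big],\qquad\tau,\tau'\in\mathcal T.$$
The score is a $2d$-term model, so $M_t=\sum_{j=1}^{2d}f_j(t)f'_j(t)^{\mathsf T}$. Because frequencies are shared, the coordinates of each $f_j$, and of each $f'_j$, are sinusoids of a single frequency. These functions have order at most 2, and Lemma 2 gives $\operatorname{rank}\mathcal H(M)\le8d$.

Correct classification gives $M_t[t,t]=\mathbb E_{u,v}|\phi(u,r,v,t)|\ge1$. The functions $(u,v)\mapsto x_u(\tau)x_v(\tau')$ are orthonormal, so Bessel's inequality gives $\|M_t\|_F^2\le\Lambda^2$.

For each pair $0\le s,s'<m$, select row $(s,s+s')$ and column $(s',s+s')$ of $\mathcal H(M)$. These are $m^2$ distinct rows and $m^2$ distinct columns. The resulting square submatrix $A$ has diagonal entries $M_{s+s'}[s+s',s+s']\ge1$, and $\|A\|_F^2\le m^2\Lambda^2$. Hence
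$$8d\ge\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}\ge\frac{m^2}{\Lambda^2}\ge\frac{T^2}{4\Lambda^2}.\qquad∎$$
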